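\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{auxlemma}{Lemma}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A telescoping proof that Shannon and R\'{e}nyi entropies of the
Poisson distribution increase with intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Braiman, Malyarenko, Mishura and Rudyk used Karamata's inequality to prove that
the R\'{e}nyi entropy of the Poisson distribution, of any finite order
$\alpha>0$, $\alpha\ne1$, strictly increases with the intensity. We reduce the
proof to one line: the tangent line inequality bounds the derivative of the sum
of the $\alpha$th powers of the probabilities by a telescoping series with sum
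zero. The same line works for Shannon entropy. It also shows that the
derivatives of these entropies are strictly positive at every positive
intensity.

\textbf{Keywords:} Poisson distribution, R\'{e}nyi entropy, Shannon entropy,
tangent line inequality, telescoping series.
\end{abstract}

\section{Introduction}

Counts of random events are commonly modelled by the Poisson distribution, and
their uncertainty is commonly measured by the entropies of Shannon \cite{shan}
and R\'{e}nyi \cite{renyi}. One expects a count to become less predictable as
its intensity $\lambda$ grows. The main theorem of Braiman, Malyarenko, Mishura
and Rudyk \cite[Theorem~2]{bmmr} confirms this for R\'{e}nyi entropy of every
order $\alpha\in(0,1)\cup(1,\infty)$. Their proof sorts the Poisson
probabilities, follows the block of the largest ones as $\lambda$ varies,
applies Karamata's inequality to truncated sequences and passes to the limit.
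A further perturbation argument gives strictness. Here all these steps are
replaced by the comparison of the graph of $x^\alpha$ with its tangent.

The Shannon case has a longer history. The derivative of this entropy is known
to be completely monotonic; see Adell, Lekuona and Yu \cite{aly} and Ra\c{s}a
\cite[Theorem~2]{rasa}. Increase and concavity are stated in
\cite[Theorem~1]{bmmr}, and another proof of the increase is given in
\cite[Theorem~4.1]{bmr}. For R\'{e}nyi entropy of general order, the only
published proof known to us is that of \cite{bmmr}. The later paper \cite{fmmr}
quotes the result and deduces from it the increase of Tsallis and
Sharma--Mittal entropies. A shorter route is offered by the folklore argument
that convolution increases entropy, which we compare with our proof in
Remark~\ref{rem:conv}.

The tools used below are old. Inserting the tangent line inequality into a
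Kolmogorov forward equation is the usual way to prove Morimoto's $H$-theorem
\cite{mori} for Markov chains with a positive equilibrium distribution; see
\cite[Section~3.1]{ggj}. The Poisson process has no equilibrium distribution,
but a shift of the summation index serves the same purpose. The resulting
identity is also known, as a moment formula for the Conway--Maxwell--Poisson
distribution (Remark~\ref{rem:cmp}). Our contribution is to observe that these
two tools give the whole theorem, strictness included. The proofs use only
elementary calculus and do not depend on any of the cited results.

Section~2 treats Shannon entropy. Section~3, which can be read independently,
proves the main theorem. In Section~4 we sharpen the by-product inequalities of
\cite{bmmr}, and Section~5 gives a numerical example. The tangent line
inequality is recalled in the Appendix.

\section{Increase and concavity of Shannon entropy in the intensity $\lambda$}

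For $\lambda>0$ write $p_k=p_k(\lambda)=e^{-\lambda}\lambda^k/k!$, $k\ge0$, and
put $p_{-1}=0$. By the product rule,
\begin{equation}\label{forward}
p_k'=p_{k-1}-p_k,\qquad k\ge0.
\end{equation}
The Shannon entropy of this distribution is
\[
H_S(\lambda)=\sum_{k=0}^\infty f(p_k),\qquad
\text{where } f(x)=-x\log x,\quad f(0)=0.
\]

\begin{theorem}\label{th:shannon}
For every $\lambda>0$ we have $H_S'(\lambda)>0$ and $H_S''(\lambda)<0$. Thus
$H_S$ is strictly increasing and strictly concave on $(0,\infty)$.
\end{theorem}

\begin{proof}
Suppose that $a_k$ does not depend on $\lambda$ and grows at most polynomially
in $k$. Then $\sum a_kp_k$ is $e^{-\lambda}$ times an everywhere convergent
power series, so it can be differentiated termwise. Since
$f(p_k)=(\lambda-k\log\lambda+\log k!)\,p_k$, the same is true of $H_S$. By
\eqref{forward} and the tangent line inequality (Lemma~\ref{tangent}), which is
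strict for $k=0$,
\[
H_S'(\lambda)=\sum_{k=0}^\infty f'(p_k)(p_{k-1}-p_k)
>\sum_{k=0}^\infty\bigl(f(p_{k-1})-f(p_k)\bigr)=0.
\]

For concavity we follow the computation in \cite{bmmr}. As $f'(p_k)$ grows at
most polynomially in $k$, we may shift the index to get
\[
H_S'(\lambda)=\sum_{k=0}^\infty p_k\bigl(f'(p_{k+1})-f'(p_k)\bigr)
=\sum_{k=0}^\infty p_k\log(k+1)-\log\lambda .
\]
Differentiate and shift once more. Since $\log(1+t)<t$ for $t>0$ and
$p_k/(k+1)=p_{k+1}/\lambda$,
\[
H_S''(\lambda)=\sum_{k=0}^\infty p_k\log\frac{k+2}{k+1}-\frac1\lambda
<\frac1\lambda\sum_{k=0}^\infty p_{k+1}-\frac1\lambda
=-\frac{e^{-\lambda}}{\lambda}<0.\qedhere
\]
\end{proof}

\section{Increase of R\'{e}nyi entropy in the intensity $\lambda$}

As above, $p_k=e^{-\lambda}\lambda^k/k!$ and $p_{-1}=0$, so that
$p_k'=p_{k-1}-p_k$. For $\alpha\in(0,1)\cup(1,\infty)$ the R\'{e}nyi entropy is
\[
H_R^\alpha(\lambda)=\frac{\log\psi(\alpha,\lambda)}{1-\alpha},\qquad
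\text{where }\psi(\alpha,\lambda)=\sum_{k=0}^\infty p_k^\alpha
=e^{-\alpha\lambda}\sum_{k=0}^\infty\frac{(\lambda^\alpha)^k}{(k!)^\alpha}.
\]

\begin{theorem}\label{th:renyi}
For every $\lambda>0$ we have $\psi'_\lambda(\alpha,\lambda)>0$ if $0<\alpha<1$,
and $\psi'_\lambda(\alpha,\lambda)<0$ if $\alpha>1$. Thus $\psi(\alpha,\cdot)$
is strictly increasing on $(0,\infty)$ in the first case and strictly
decreasing in the second, and $H_R^\alpha$ is strictly increasing in both.
\end{theorem}

\begin{proof}
The power series in $\lambda^\alpha$ above converges everywhere by the ratio
test, so $\psi$ is finite and can be differentiated termwise. If $0<\alpha<1$,
the graph of $x^\alpha$ lies below its tangents (Lemma~\ref{tangent}):
\begin{equation}\label{power}
\alpha x^{\alpha-1}(y-x)\ge y^\alpha-x^\alpha,\qquad x>0,\ y\ge0,
\end{equation}
with equality only for $y=x$. Take $x=p_k$ and $y=p_{k-1}$, which differ for
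$k=0$. Then
\begin{equation}\label{main}
\psi'_\lambda(\alpha,\lambda)
=\sum_{k=0}^\infty\alpha p_k^{\alpha-1}(p_{k-1}-p_k)
>\sum_{k=0}^\infty\bigl(p_{k-1}^\alpha-p_k^\alpha\bigr)=0.
\end{equation}
If $\alpha>1$, the graph lies above its tangents, and \eqref{power} and
\eqref{main} hold with the opposite inequality signs.
\end{proof}

\begin{remark}\label{rem:conv}
The folklore argument mentioned in the Introduction starts from the identity
$p_k(\lambda+\mu)=\sum_{j\ge0}p_j(\mu)p_{k-j}(\lambda)$, where $\mu>0$ and
$p_i=0$ for $i<0$. One applies Jensen's inequality to each of these averages,
excludes equality, sums over $k$ and changes the order of summation. That
argument is also short, and \eqref{main} is its infinitesimal form. At the cost
of differentiating a power series, we replace the convolution identity by the
product rule, Jensen's inequality by an inequality in two numbers, and the
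double series by a telescoping one. The conclusion is stronger as well, since
strict monotonicity alone does not prevent $\psi'_\lambda$ from vanishing at
some points.
\end{remark}

\section{Sharper by-product inequalities}

Following \cite{bmmr}, put
\begin{equation}\label{R}
R(\alpha,\lambda)=\frac{e^{\alpha\lambda}}{\alpha}\,\psi'_\lambda(\alpha,\lambda)
=\sum_{k=0}^\infty\frac{\lambda^{\alpha k}}{(k!)^\alpha}
\left(\frac k\lambda-1\right).
\end{equation}
Lemma~2 of \cite{bmmr} states that $R\ge0$ for $0<\alpha<1$ and $R\le0$ for
$\alpha>1$. The obstacle to a direct proof, noted in Remark~1 there, is that
the terms of \eqref{R} change sign at $k=\lambda$. Subtracting the telescoping
series of \eqref{main} removes this obstacle and gives bounds that stay away
from zero uniformly in $\lambda$.

\begin{lemma}\label{byproduct}
Let $\lambda>0$. If $0<\alpha<1$, then
\begin{equation}\label{gap}
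\sum_{k=1}^\infty\frac{\lambda^{\alpha k-1}k^{1-\alpha}}{((k-1)!)^\alpha}
>\sum_{k=0}^\infty\frac{\lambda^{\alpha k}}{(k!)^\alpha}+\frac{1-\alpha}{\alpha}.
\end{equation}
If $\alpha>1$, the opposite strict inequality holds.
\end{lemma}

\begin{proof}
The left series in \eqref{gap} minus the right one equals $R(\alpha,\lambda)$.
Since $p_{k-1}=(k/\lambda)p_k$, the last equality in \eqref{main} can be written
as
\begin{equation}\label{shift}
\sum_{k=0}^\infty\frac{\lambda^{\alpha k}}{(k!)^\alpha}
\left(\Bigl(\frac k\lambda\Bigr)^{\alpha}-1\right)=0.
\end{equation}
Divide this by $\alpha$ and subtract it from \eqref{R}:
\begin{equation}\label{onesign}
R(\alpha,\lambda)=\sum_{k=0}^\infty\frac{\lambda^{\alpha k}}{(k!)^\alpha}
\left(\frac k\lambda-1-\frac{(k/\lambda)^\alpha-1}{\alpha}\right).
\end{equation}
By the tangent line inequality for $x^\alpha$ with $x=1$ and $y=k/\lambda$,
every term with $k\ne\lambda$ is nonzero and has the sign of $1-\alpha$. A term
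with $k=\lambda$ vanishes, and the term with $k=0$ equals $(1-\alpha)/\alpha$.
This proves both assertions.
\end{proof}

\begin{remark}\label{rem:cmp}
Let $X$ take the value $k$ with probability $p_k^\alpha/\psi(\alpha,\lambda)$.
Then $X$ has the Conway--Maxwell--Poisson distribution with parameters
$\lambda^\alpha$ and $\alpha$. Identity \eqref{shift} is the known formula
$\mathbb{E}X^\alpha=\lambda^\alpha$; see Daly and Gaunt
\cite[Section~2.1]{dg}, who attribute it to Sellers and Shmueli. In these terms
Theorem~\ref{th:renyi} says that $\mathbb{E}X-\lambda$ has the sign of
$1-\alpha$, which is the classical comparison of the power means
$\mathbb{E}X$ and $(\mathbb{E}X^\alpha)^{1/\alpha}$.
\end{remark}

\section{Numerical illustration}

The table lists the first terms of the two series for
$R(2,1)=-0.6889\ldots$. The terms of \eqref{R} have both signs, whereas no term
of \eqref{onesign} is positive. The bound $R(2,1)<-\frac12$ of
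Lemma~\ref{byproduct} comes from the first entry of the last row.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|rrrrrr}
$k$ & $0$ & $1$ & $2$ & $3$ & $4$ & $5$\\ \hline
term of \eqref{R} & $-1$ & $0$ & $\frac14$ & $\frac1{18}$ & $\frac1{192}$
 & $\frac1{3600}$\\
term of \eqref{onesign} & $-\frac12$ & $0$ & $-\frac18$ & $-\frac1{18}$
 & $-\frac1{128}$ & $-\frac1{1800}$
\end{tabular}
\end{center}

\appendix

\section{Appendix}

\begin{auxlemma}[Tangent line inequality]\label{tangent}
Let $f$ be continuous on $[0,\infty)$ and have a strictly decreasing derivative
on $(0,\infty)$. Then
\[
f'(x)(y-x)\ge f(y)-f(x),\qquad x>0,\ y\ge0,
\]
with equality only for $y=x$. For a strictly increasing derivative the same
holds with $\le$ in place of $\ge$.
\end{auxlemma}

\begin{proof}
Let $y\ne x$. By the mean value theorem, the left side minus the right side is
$(f'(x)-f'(c))(y-x)$ for some $c$ strictly between $x$ and $y$. This product is
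positive if $f'$ strictly decreases and negative if $f'$ strictly increases.
\end{proof}

\end{document}
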